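# One EM step is enough: Plug-and-Play splitting for Poisson inverse problems without inner loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove that the proximal operator of the Poisson likelihood can be replaced by one warm-started, closed-form EM step in any splitting algorithm that is Fejér monotone for all convex data terms, under a mild non-degeneracy condition. The step-size conditions do not change. The whole sequence converges to a fixed point of the exact algorithm, even when the limit has zero pixels, and the $\mathcal O(1/N)$ residual bound changes by one explicit constant. This gives convergent single-loop versions of Plug-and-Play ADMM, forward-backward, primal-dual and ordered-subsets algorithms. The denoiser need not be a gradient, the regularizer need not be smooth, and the exact Poisson–Gaussian likelihood is covered. The statement is false for general tangent majorants.

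## I. Introduction

Emission tomography, microscopy and astronomy all seek an image $x\in\mathbb R^d_+$ from counts $y\sim\mathcal P(Ax)$, where $A$ has non-negative entries. The negative log-likelihood is

$$f(x)=\sum_i\big[(Ax)_i-y_i\log (Ax)_i\big],\qquad x\ge0. \tag{1}$$

A regularized reconstruction solves

$$0\in\partial f(x)+B(x). \tag{2}$$

In variational methods, $B$ is the subdifferential of a penalty. In Plug-and-Play (PnP) methods [2], it is built from a denoiser and need not be a gradient.

Many splitting algorithms for (2) call $\mathrm{Prox}_{\tau f}$, which has no closed form and is computed by an inner loop [3], [4]. The classical theory requires the inner errors to be summable [5]. In PET, the loop is often cut after very few Expectation Maximization (EM) steps, with no such control [6].

Modrzyk, Etxebeste, Bretin and Maxim [1] remove the inner loop from forward-backward splitting by using the proximal operator of the EM majorant. Their analysis needs a smooth penalty and an objective that decreases at every iteration. ADMM, primal-dual and ordered-subsets methods do not decrease the objective. With a general denoiser, there is no objective at all.

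We show that the substitution is nevertheless valid for all these methods. Our contributions are as follows:

- We prove a transfer theorem: in any Fejér scheme, one EM step can replace $\mathrm{Prox}_{\tau f}$, and the iterates converge to an exact solution. We assume no uniqueness, strict complementarity or positive background.
- We show that the hypothesis can be checked on the exact algorithm alone, without inspecting its convergence proof.
- We deduce closed-form algorithms for three classes of denoisers, for Total Variation (TV), for ordered subsets and for Poisson–Gaussian noise. None of their step-size conditions involves $A$ or $y$.
- We show that the theorem can fail with another majorant, or when the majorant is built at the denoised image.

Section II introduces the notation and earlier work. Section III states the main results and Section IV applies them. All proofs are in the Appendix.

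## II. Related works

### A. Majorization-Minimization algorithms

We consider data terms

$$f(x)=\langle s,x\rangle-\sum_{i=1}^m\ell_i\big((Ax)_i\big)\quad\text{for }x\ge0, \tag{3}$$

with $f=+\infty$ elsewhere. Here $A\ge0$ has no zero row, and each $\ell_i$ is of one of two types:

- $\ell_i(t)=y_i\log t$, with $y_i>0$;
- a $C^2$ function on $[0,\infty)$ with $\ell_i'>0$, $\ell_i''<0$ and $t\ell_i'(t)$ non-decreasing.

The likelihood (1) has this form with $s=A^\top\mathbf 1$. Bins without counts contribute only to $s$ and are then removed from $A$. This may leave zero columns, whose pixels we call *idle*. The second type includes the shifted Poisson term $y_i\log(t+b_i)$ with $b_i>0$.

On $\operatorname{dom}f$, set $r(x)=A^\top\big(\ell_i'((Ax)_i)\big)_i$ and $\nabla f=s-r$. We have $r_j\equiv0$ at idle pixels and $r_j>0$ elsewhere. Writing $\cdot$ for the element-wise product,

$$\partial f(u)=\{\nabla f(u)-\nu:\ \nu\ge0,\ \nu\cdot u=0\}. \tag{4}$$

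We use two non-negative divergences:

$$D_f(x,u)=f(x)-f(u)-\langle\nabla f(u),x-u\rangle,$$

$$V_u(x)=\sum_{j\text{ not idle}}r_j(u)\Big(x_j-u_j-u_j\log\frac{x_j}{u_j}\Big).$$

The logarithmic term is zero when $u_j=0$.

The EM majorant [7], [8] with *anchor* $u$ is

$$F(x,u)=f(u)+\langle\nabla f(u),x-u\rangle+V_u(x),\qquad x\ge0.$$

It is a tangent majorant: $F(\cdot,u)\ge f$, with equality at $u$. Its proximal map is the *EM step*

$$M(x,q)=\mathrm{Prox}_{\tau F(\cdot,x)}(q)=\frac12\Big[q-\tau s+\sqrt{(q-\tau s)^2+4\tau\,x\cdot r(x)}\Big], \tag{5}$$

which costs one projection and one back-projection.

The existing theory of this majorant concerns minimization. It includes penalized EM [8], the three- and four-point properties of Csiszár and Tusnády [9], and the Kullback proximal interpretation [10]. Recent work treats non-convex penalties [11] and constraints [12].

Lemma 1 below is in the line of [9]. It also extends an inequality used for separable entropic proximal terms [13], whose abstract form is the induced proximal distance of Auslender and Teboulle [14].

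### B. Plug-and-Play framework and inexact splitting

Firmly non-expansive denoisers are resolvents of monotone operators, so monotone splitting theory applies to them [15].

The closest precedents for our result use a *fixed* geometry. Bredies and Sun [16] allow finitely many linear inner iterations in Douglas–Rachford splitting. Fixed quadratic or Bregman terms can also be inserted in ADMM and primal-dual methods [17]–[19]. For (1), the standard fixed Bregman majorant gives every pixel the weight $\|y\|_1$ [20]. The EM weights $x_jr_j(x)$ only sum to $\|y\|_1$, but they move with the iterate.

Variable-metric results [21], [22] require a summable control of such motion, which is not known in advance for EM. The convergence proof of the EM-preconditioned method of [23] fixes the preconditioner.

One can also split $A$ off the likelihood. This introduces variables in data space, together with either linear systems in $A^\top A$ [24], [25] or step sizes that depend on $A$ [26].

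## III. Majorized splitting

An exact proximal step is useful because $\partial f$ is monotone. The EM step has the same property up to a telescoping term. Call $x\ge0$ *admissible* if its non-idle pixels are positive.

**Lemma 1.** *Let $x$ be admissible, $q\in\mathbb R^d$, $x^+=M(x,q)$ and $a=(q-x^+)/\tau$. Then $x^+$ is admissible and, for every $u\in\operatorname{dom}f$,*

$$\langle a-\nabla f(u),\,x^+-u\rangle\ \ge\ V_u(x^+)-V_u(x)+D_f(x,u). \tag{6}$$

The weights in $V_u$ depend only on $u$. Thus (6) telescopes whenever each output is the next anchor, regardless of how the inputs $q$ are chosen. In the terminology of Willems [27], $V_u$ is a storage function.

We now describe the outer algorithm. Split the variable into $K$ consecutive blocks and let $f(x)=\sum_k f_k(x_{[k]})$, with each $f_k$ of the form (3). Then $f$ also has this form. Only ordered subsets will need $K>1$.

A *scheme* has a state $w$ in a finite-dimensional Euclidean space and two continuous maps $Q(w,p)$ and $T(w,p)$. The block $Q_k$ depends only on $w,p_{[1]},\dots,p_{[k-1]}$. The exact iteration is

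$$p_{[k]}=\mathrm{Prox}_{\tau f_k}\big(Q_k(w,p)\big)\quad(k=1,\dots,K),\qquad w^+=T(w,p). \tag{7}$$

All denoiser calls are contained in $Q$ and $T$.

Put $a(w,p)=(Q(w,p)-p)/\tau$. A *rest pair* $(\bar w,\bar p)$ satisfies $T(\bar w,\bar p)=\bar w$. It is an *equilibrium* if also $a(\bar w,\bar p)\in\partial f(\bar p)$. Equilibria are exactly the fixed points of (7).

Fix a continuous function $E$ with $E(w,\bar w)\ge\|w-\bar w\|^2$ and $E(\bar w,\bar w)=0$. Usually $E$ is the squared distance.

**Definition 1.** *A scheme is a Fejér scheme if there are $c,\mu>0$ such that, for all $(w,p)$ and all rest pairs $(\bar w,\bar p)$, the point $w^+=T(w,p)$ satisfies*

$$E(w^+,\bar w)+c\|w^+-w\|^2+\mu\big\langle p-\bar p,\ a(w,p)-a(\bar w,\bar p)\big\rangle\le E(w,\bar w). \tag{8}$$

This condition does not involve $f$.

The *majorized scheme* also stores an anchor $x^{(n)}$. Fix an integer $J\ge1$ and set $x^{(n,0)}=x^{(n)}$. For $k=1,\dots,K$, with $M_k$ the EM step of $f_k$, compute

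$$\left\{\begin{aligned}
q^{(n)}_{[k]}&=Q_k(w^{(n)},p^{(n)}),\\
x^{(n,l)}_{[k]}&=M_k\big(x^{(n,l-1)}_{[k]},q^{(n)}_{[k]}\big),\qquad l=1,\dots,J,\\
p^{(n)}_{[k]}&=\frac1J\sum_{l=1}^Jx^{(n,l)}_{[k]}.
\end{aligned}\right. \tag{9}$$

Then set $x^{(n+1)}=x^{(n,J)}$ and $w^{(n+1)}=T(w^{(n)},p^{(n)})$. For $J=1$, this simply replaces each proximal operator by one EM step anchored at its previous output.

**Theorem 1.** *Consider a Fejér scheme that has an equilibrium. For any $J\ge1$, any $w^{(0)}$ and any $x^{(0)}>0$:*

1. *The sequence $(w^{(n)},x^{(n)})$ converges to an equilibrium, and $p^{(n)}$ has the same limit as $x^{(n)}$.*
2. *For every equilibrium $(w^*,x^*)$,*

$$\sum_{n\ge0}\Big[c\|w^{(n+1)}-w^{(n)}\|^2+\frac\mu J\sum_{l=0}^{J-1}D_f(x^{(n,l)},x^*)\Big]\le E(w^{(0)},w^*)+\frac\mu J\,V_{x^*}(x^{(0)}). \tag{10}$$

In particular, $\min_{n<N}\|w^{(n+1)}-w^{(n)}\|^2=\mathcal O(1/N)$. The exact scheme has the same residual bound without the term $V_{x^*}(x^{(0)})$.

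The main difficulty in part 1 lies on the boundary. If $x_j=0$ and $q_j\le\tau s_j$, then (5) leaves pixel $j$ at zero even when the optimality condition requires it to grow. The majorized scheme can therefore have spurious fixed points, and passing to the limit does not identify its cluster points. Analyses of entropic methods commonly avoid this obstruction by assuming paramonotonicity [28] or uniqueness [29]. We instead prove that a lexicographically maximal cluster point cannot be spurious.

The next result shows that (8) asks no more than the usual Fejér property of the exact algorithm. Take $K=1$. To run a scheme on a *stack* of images, apply $Q$ and $T$ to each image separately, take a joint proximal step, and sum $E$ over the images.

**Theorem 2.** *Let $K=1$. Assume that $Q$ is not constant and that $T(w,\cdot)$ is unbounded for some $w$. For a given $c>0$, the following are equivalent:*

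1. *Inequality (8) holds for some $\mu>0$.*
2. *For every finite stack, every proper lower semicontinuous convex data term on it, and every fixed point $\bar w$, the exact iteration satisfies*

$$E(w^+,\bar w)+c\|w^+-w\|^2\le E(w,\bar w)\qquad\text{for all }w.$$

The usual classes of denoisers are stable under stacking. A Fejér inequality proved for such a class in arbitrary dimension therefore gives the second property.

## IV. Applications

The formulas in Sections IV-A and IV-B are displayed for $J=1$. The conclusions hold for every $J$ and every positive initial anchor.

### A. Plug-and-Play algorithms

Let $D:\mathbb R^d\to\mathbb R^d$ be a denoiser.

**Corollary 1.** *In each case below, $x^{(n)}$ converges to a solution of (2) whenever one exists.*

*(a) Forward-backward. Let $D$ be $\alpha$-averaged with $0<\alpha<1$, let $B=(\mathrm{Id}-D)/\tau$, and iterate*

$$x^{(n+1)}=M\big(x^{(n)},D(x^{(n)})\big).$$

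*(b) Douglas–Rachford and ADMM. Let $D=(\mathrm{Id}+\tau B)^{-1}$ be firmly non-expansive, let $0<\gamma<2$, and iterate*

$$\begin{aligned}x^{(n+1)}&=M(x^{(n)},w^{(n)}),\\ w^{(n+1)}&=w^{(n)}+\gamma\big[D(2x^{(n+1)}-w^{(n)})-x^{(n+1)}\big].\end{aligned}$$

*(c) Tseng's method [30]. Let $B=\lambda(\mathrm{Id}-D)$ be monotone and $L$-Lipschitz, let $\tau L<1$, and iterate*

$$\begin{aligned}x^{(n+1)}&=M\big(x^{(n)},w^{(n)}-\tau B(w^{(n)})\big),\\ w^{(n+1)}&=x^{(n+1)}-\tau\big[B(x^{(n+1)})-B(w^{(n)})\big].\end{aligned}$$

For $D=\mathrm{Id}-\tau\lambda\nabla g$, case (a) is the Majorized Forward-Backward algorithm of [1]. When $g$ is convex and $L$-smooth, its iterates thus converge to a minimizer, if there is one, for all $\tau\lambda L<2$. Case (b) with $\gamma=1$ is PnP-ADMM with one EM step, for any penalty parameter.

### B. Non-smooth regularization

Let $h$ be convex and Lipschitz, and let $C$ be linear. TV is of the form $h(Cx)$. Majorizing the algorithm of [26] gives

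$$\begin{aligned}
x^{(n+1)}&=M\big(x^{(n)},x^{(n)}-\tau C^\top\xi^{(n)}\big),\\
\xi^{(n+1)}&=\mathrm{Prox}_{\tau'h^*}\big(\xi^{(n)}+\tau'C(2x^{(n+1)}-x^{(n)})\big).
\end{aligned}$$

Assume $\tau\tau'\|C\|^2<1$. On states $w=(v,\xi)$, use the norm $\|w\|^2=\|v\|^2/\tau+\|\xi\|^2/\tau'-2\langle Cv,\xi\rangle$.

**Corollary 2.** *If $\Phi=f+h\circ C$ has a minimizer $x^*$, then $x^{(n)}$ converges to a minimizer, and*

$$\Phi\Big(\frac1N\sum_{n<N}p^{(n)}\Big)-\Phi(x^*)\le\frac1N\Big[\frac12\sup_{\xi\in\operatorname{dom}h^*}\|w^{(0)}-(x^*,\xi)\|^2+\frac{V_{x^*}(x^{(0)})}{J}\Big].$$

Unlike the EM-TV method of [31], this algorithm solves no inner denoising problem.

### C. Ordered subsets

Partition the bins into $K$ subsets. Let $f_k$ be the likelihood of subset $k$, acting on its own copy $p_k$ of the image. Let $D=(\mathrm{Id}+\tau B)^{-1}$ be firmly non-expansive. The scheme of Malitsky and Tam [32] visits the subsets in order:

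$$Q_1=w_1,\qquad Q_k=w_k-w_{k-1}+p_{k-1}\quad(2\le k\le K),$$

$$p_{K+1}=D(p_1+p_K-w_K),\qquad w_k^+=w_k+\gamma(p_{k+1}-p_k)\quad(1\le k\le K).$$

**Corollary 3.** *Let $0<\gamma<1$ and $\tau>0$. If (2) has a solution for the full data, then all $K$ anchors of the majorized scheme converge to one such solution.*

For $J=1$, each pass uses one EM step per subset and one denoiser call. The steps are constant, and the subsets need not be balanced.

### D. Poisson–Gaussian noise

Let $z$ be a Poisson count of mean $t$ plus independent $\mathcal N(0,\sigma^2)$ noise. Its likelihood is proportional to $e^{-t+\ell(t)}$, where

$$\ell(t)=\log\sum_{k\ge0}e^{-(z-k)^2/(2\sigma^2)}\,\frac{t^k}{k!}. \tag{11}$$

The corresponding EM update is due to Snyder et al. [33], and convexity of the data term is proved in [34]. Appendix E checks that $\ell$ is of the second type in (3) for every real $z$. All the results above therefore hold for the exact likelihood, without the shifted Poisson approximation or the clipping used in [1]. The only additional work is to evaluate the scalar function $\ell'$ in each bin.

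### E. The majorant and its anchor both matter

**Proposition 1.** *There are two-pixel Poisson problems with the following properties.*

1. *For some $\tau>0$, some firmly non-expansive $D$ and some tangent majorant that is convex in its first argument, the analogue of Corollary 1(a) has a non-constant periodic orbit, although (2) has a solution.*
2. *For every $\tau>0$, there are noise-free data, a convex $1$-smooth $g$ and $\lambda<1/\tau$ such that the true image is the unique minimizer of $f+\lambda g$, but is a linearly unstable fixed point of*

$$x\mapsto M\big(D(x),D(x)\big),\qquad D=\mathrm{Id}-\tau\lambda\nabla g.$$

The theorem of [1] anchors the majorant at $x^{(n)}$, whereas its displayed PnP-MM update anchors it at the denoised image $x^{(n+1/2)}$. Part 2 shows that the two choices are not interchangeable.

## V. Discussions

Theorem 1 transfers Fejér-type guarantees. It does not cover arbitrary non-convex gradient-step penalties, for which the exact algorithm has no such guarantee. The descent analysis of [1] remains complementary in that setting.

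For $J\ge2$, we pass the average of the inner iterates to the outer algorithm. We do not know whether the last inner iterate can always be used instead. Random subset orders and varying parameters are not treated. Our results are theoretical, and we have not compared the practical speed of the resulting algorithms.

## VI. Conclusion

A warm-started EM step satisfies the monotonicity inequality of the Poisson proximal operator up to a telescoping term, and its spurious boundary fixed points cannot capture a Fejér scheme. Splitting algorithms for Poisson data can therefore be designed with the exact proximal operator and run with the closed-form step (5).

## VII. Appendix

### A. Proof of Lemma 1

Write $t=Ax$, $\bar t=Au$, $\eta_i=\ell_i'(t_i)$ and $\bar\eta_i=\ell_i'(\bar t_i)$.

At an idle pixel, $x_j^+=\max(q_j-\tau s_j,0)$. Hence $a_j\le s_j$ and $(a_j-s_j)x_j^+=0$. Its contribution to the left side of (6) is $(s_j-a_j)u_j\ge0$, and we discard it.

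At any other pixel, (5) gives $x_j^+>0$ and

$$x_j^+\big(x_j^+-q_j+\tau s_j\big)=\tau\,x_j\,r_j(x). \tag{12}$$

Thus $a_j=s_j-r_j(x)\theta_j$, where $\theta_j=x_j/x_j^+$. Summing over these pixels,

$$\begin{aligned}
&\sum_j\big(r_j(u)-r_j(x)\theta_j\big)(x_j^+-u_j)-V_u(x^+)+V_u(x)\\
&\qquad=\langle r(u)-r(x),x\rangle+\sum_ju_j\big[r_j(x)\theta_j-r_j(u)-r_j(u)\log\theta_j\big]\\
&\qquad=\sum_it_i(\bar\eta_i-\eta_i)+\sum_{i,j}A_{ij}u_j\bar\eta_i\Big[\frac{\eta_i\theta_j}{\bar\eta_i}-1-\log\theta_j\Big]\\
&\qquad\ge\sum_i\Big[t_i(\bar\eta_i-\eta_i)+\bar t_i\bar\eta_i\log\frac{\eta_i}{\bar\eta_i}\Big].
\end{aligned}$$

The last line uses $v-1\ge\log v$.

Drop the index $i$. The last bracket exceeds the corresponding term $\ell(\bar t)-\ell(t)+\bar\eta(t-\bar t)$ of $D_f(x,u)$ by

$$\chi(t)=\ell(t)-\ell(\bar t)-t\ell'(t)+\bar t\bar\eta+\bar t\bar\eta\log\frac{\ell'(t)}{\bar\eta}.$$

We have $\chi(\bar t)=0$ and

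$$\chi'(t)=-\frac{\ell''(t)}{\ell'(t)}\big(t\ell'(t)-\bar t\ell'(\bar t)\big).$$

This derivative is non-positive for $t<\bar t$ and non-negative for $t>\bar t$. Hence $\chi\ge0$, which proves (6). ∎

For completeness, we also check the majorization $F(\cdot,u)\ge f$, that is, $V_u\ge D_f(\cdot,u)$. If $\bar t_i>0$, the monotonicity of $t\ell_i'(t)$ and Jensen's inequality give

$$\ell_i(t_i)-\ell_i(\bar t_i)\ge\bar t_i\bar\eta_i\log\frac{t_i}{\bar t_i}\ge\bar\eta_i\sum_jA_{ij}u_j\log\frac{x_j}{u_j}.$$

If $\bar t_i=0$, the last expression vanishes and the first is non-negative. Summing over $i$ gives the claim.

### B. Proof of Theorem 1

**1) Energy inequality.** Let $(\bar w,u)$ be a rest pair with $u\in\operatorname{dom}f$. Set $\bar a=a(\bar w,u)$ and $\nu=\nabla f(u)-\bar a$. Assume $\nu\cdot u=0$, with no sign condition on $\nu$. Define

$$W(w,x)=E(w,\bar w)+\frac\mu JV_u(x),\qquad W_n=W(w^{(n)},x^{(n)}).$$

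The function $p\mapsto\langle p-u,(q^{(n)}-p)/\tau-\bar a\rangle$ is concave. Its value at $p^{(n)}$ is therefore at least the average of its values at $x^{(n,1)},\dots,x^{(n,J)}$. Apply Lemma 1 to each of these values and insert the result in (8):

$$W_{n+1}+c\|w^{(n+1)}-w^{(n)}\|^2+\frac\mu J\sum_{l=1}^J\Big[D_f(x^{(n,l-1)},u)+\langle\nu,x^{(n,l)}\rangle\Big]\le W_n. \tag{13}$$

At an equilibrium, $\nu\ge0$ by (4). Summing (13) proves (10).

**2) Limit dynamics.** Fix an equilibrium $(w^*,x^*)$ and put $r^*=r(x^*)$. By (13), the states $w^{(n)}$ and the non-idle pixels of $x^{(n)}$ are bounded. By (10), $w^{(n+1)}-w^{(n)}\to0$ and $D_f(x^{(n,l)},x^*)\to0$. Strict concavity of the $\ell_i$ then gives

$$Ax^{(n,l)}\to Ax^*,\qquad r(x^{(n,l)})\to r^*\qquad(0\le l<J).$$

Regard the $J$ vectors $r(x^{(n,l)})$ as parameters of (9). Every quantity computed in one iteration is a continuous function of these parameters, of $w^{(n)}$, and of the non-idle pixels of $x^{(n)}$. This continuity extends to zero pixel values. In particular, all these quantities are bounded.

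Let $\mathcal G(w,x)$ be the result of one iteration with every parameter frozen at $r^*$. Let $\Omega$ be the non-empty compact set of cluster points of $z^{(n)}=(w^{(n)},x^{(n)})$.

If $z^{(n_i)}\to z$, then $z^{(n_i+1)}\to\mathcal G(z)$, and any cluster point of $z^{(n_i-1)}$ is a preimage of $z$. Hence $\mathcal G(\Omega)=\Omega$. On $\Omega$, the map $\mathcal G$ leaves $w$ unchanged. Also, every $(w,x)\in\Omega$ satisfies $Ax=Ax^*$, so $x\in\operatorname{dom}f$ and $r(x)=r^*$.

**3) A maximal cluster point is a rest pair.** Choose $\bar w$ such that $X=\{x:(\bar w,x)\in\Omega\}$ is non-empty. Let $G$ be the $x$-component of $\mathcal G(\bar w,\cdot)$, so that $G(X)=X$. Let $u$ be the lexicographic maximum of the compact set $X$, and put

$$X_0=X,\qquad X_j=\{x\in X:\ x_i=u_i\text{ for all }i\le j\}.$$

We prove by induction that $G(X_j)=X_j$. Suppose this holds for $j-1$.

In the frozen iteration, the EM steps act pixel by pixel. The input $q_j$ thus depends only on $\bar w,x_1,\dots,x_{j-1}$, and is constant on $X_{j-1}$. On that set, $G(x)_j$ is the $J$-fold iterate $\phi_j^J(x_j)$ of

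$$\phi_j(t)=\tfrac12\Big(\beta_j+\sqrt{\beta_j^2+4\rho_jt}\Big),\qquad\beta_j=q_j-\tau s_j,\quad\rho_j=\tau r_j^*.$$

The compact set $I_j=\{x_j:x\in X_{j-1}\}$ satisfies $\phi_j^J(I_j)=I_j$ and has maximum $u_j$. Since $\phi_j$ is non-decreasing, $\phi_j^J(u_j)=u_j$. Orbits of a non-decreasing map are monotone, so $\phi_j(u_j)=u_j$.

If $j$ is not idle, $\phi_j$ is injective, and $G(X_j)=X_j$ follows. If $j$ is idle, $\phi_j$ is constant, so $I_j=\{u_j\}$ and $X_j=X_{j-1}$. This completes the induction.

All frozen inner iterates started at $(\bar w,u)$ are therefore equal to $u$, and $(\bar w,u)$ is a rest pair. Its multiplier $\nu=\nabla f(u)-a(\bar w,u)$ satisfies

$$\tau\nu_j=u_j-\beta_j-\rho_j.$$

The equality $\phi_j(u_j)=u_j$ gives $u_j\nu_j=0$. At an idle pixel, $u_j=\max(\beta_j,0)$ and $\rho_j=0$, so $\nu_j\ge0$. From now on, $W$ and (13) refer to this pair.

**4) The multiplier is non-negative.** Suppose that $\mathcal N=\{j:\nu_j<0\}$ is non-empty. Its pixels are not idle and satisfy $u_j=0$. Put $b(x)=\sum_{j\in\mathcal N}x_j$. The numbers $b_n=b(x^{(n)})$ are positive and bounded.

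If $W_n$ is small, then $w^{(n)}$ and the non-idle pixels of $x^{(n)}$ are close to those of $(\bar w,u)$. Suppose also that $n$ is large and $j\in\mathcal N$. By continuity, at each inner step the positive factor $x_j^+-q_j+\tau s_j$ in (12) is then close to $-\beta_j=\rho_j+\tau\nu_j<\rho_j$, while $\tau r_j$ is close to $\rho_j$. Consequently there are $\varepsilon,\kappa>0$ and $n_0$ such that, whenever $n\ge n_0$ and $W_n\le\varepsilon$,

$$b(x^{(n,l)})\ge(1+\kappa)\,b(x^{(n,l-1)}),\qquad l=1,\dots,J.$$

For these $n$, we obtain $\sum_lb(x^{(n,l)})\le(1+1/\kappa)(b_{n+1}-b_n)$. With $C_0=(\mu/J)(1+1/\kappa)\|\nu\|_\infty$, inequality (13) yields

$$W_{n+1}-W_n\le C_0(b_{n+1}-b_n),\qquad b_{n+1}\ge(1+\kappa)b_n. \tag{14}$$

Choose $n_i\to\infty$ with $z^{(n_i)}\to(\bar w,u)$, so that $W_{n_i}\to0$. For large $i$, let $e_i$ be the first index after $n_i$ with $W_{e_i}>\varepsilon$. It exists, since otherwise $b_n$ would be unbounded. Moreover $e_i-n_i\to\infty$, because $z^{(n_i+k)}\to(\bar w,u)$ for each fixed $k$.

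By (14), for $0\le k\le e_i-n_i$,

$$W_{e_i-k}\le W_{n_i}+C_0\,b_{e_i-k}\le W_{n_i}+C_0(1+\kappa)^{-k}\,b_{e_i}. \tag{15}$$

After a diagonal extraction, $z^{(e_i-k)}\to\zeta^k\in\Omega$ for every $k\ge0$, with $\mathcal G(\zeta^{k+1})=\zeta^k$. By (15) and lower semicontinuity, $W(\zeta^k)\to0$ as $k\to\infty$.

All the $\zeta^k$ have the same $w$-component, which must therefore be $\bar w$. Write $\zeta^k=(\bar w,v^k)$ with $v^k\in X$. The non-idle pixels of $v^k$ converge to those of $u$. On the other hand, (15) with $k=0$ gives $b(v^0)\ge\varepsilon/C_0$, so $v^0\ne u$.

Let $j$ be the first pixel such that $v_j^{k_0}\ne u_j$ for some $k_0$. All the $v^k$ belong to $X_{j-1}$. By step 3, the pixel $j$ is not idle, and

$$0\le v_j^k\le u_j,\qquad v_j^k=\phi_j^J(v_j^{k+1}).$$

In particular $u_j>v_j^{k_0}\ge0$, so $u_j=\beta_j+\rho_j$.

The map $\phi_j$ sends $[0,u_j]$ into itself. It satisfies $\phi_j(t)\ge t$ there, because $t(t-\beta_j)\le\rho_jt$. Hence $v_j^k\le v_j^{k_0}<u_j$ for all $k\ge k_0$. This contradicts $v_j^k\to u_j$. Thus $\nu\ge0$.

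**5) Convergence.** By (4), $(\bar w,u)$ is an equilibrium. By (13), $W_n$ is non-increasing. It tends to zero along a subsequence, hence along the whole sequence. Therefore $w^{(n)}\to\bar w$, and the non-idle pixels of $x^{(n)}$ converge to those of $u$. The continuity noted in step 2 then gives $x^{(n+1)}\to u$ and $p^{(n)}\to u$. ∎

### C. Proof of Theorem 2

To obtain the second property from the first, sum (8) over the stack and use monotonicity of the subdifferential.

The converse is an S-procedure argument, in the spirit of the duality used in [35]. We may assume that a rest pair exists. For a tuple $\omega=(w,p,\bar w,\bar p)$ ending with a rest pair, write $a=a(w,p)$, $\bar a=a(\bar w,\bar p)$ and

$$S(\omega)=\langle p-\bar p,a-\bar a\rangle,\qquad\Delta(\omega)=E(w^+,\bar w)+c\|w^+-w\|^2-E(w,\bar w).$$

Stack finitely many tuples with $\sum S\ge0$. In terms of the stacked vectors, define

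$$\varphi(x)=\max\big\{\langle\bar a,x-\bar p\rangle,\ \langle\bar a,p-\bar p\rangle+\langle a,x-p\rangle\big\}.$$

The first affine function is active at $\bar p$ and the second at $p$. Thus $\bar a\in\partial\varphi(\bar p)$ and $a\in\partial\varphi(p)$. The exact iteration for $\varphi$ therefore fixes $\bar w$ and maps $w$ to $w^+$. By hypothesis,

$$\sum S\ge0\quad\Longrightarrow\quad\sum\Delta\le0. \tag{16}$$

Some tuple has $S>0$: choose $w$ with $Q(w)\ne Q(\bar w)$ and take $p=\bar p+(Q(w)-Q(\bar w))/2$. By (16), the number

$$\mu=\inf\{-\Delta(\omega)/S(\omega):\ S(\omega)>0\}$$

belongs to $[0,\infty)$, and $\Delta+\mu S\le0$ whenever $S\ge0$.

Now let $S(\omega')<0<S(\omega)$. Apply (16) to $k$ copies of $\omega$ and $k'$ copies of $\omega'$, and let $k/k'$ decrease to $|S(\omega')|/S(\omega)$. This gives

$$\Delta(\omega')/|S(\omega')|\le-\Delta(\omega)/S(\omega).$$

Taking the infimum over $\omega$ yields $\Delta(\omega')+\mu S(\omega')\le0$. Hence (8) holds for all tuples.

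Finally, $\mu=0$ would give $\|T(w,p)-\bar w\|^2\le E(w,\bar w)$ for all $w$ and $p$. This contradicts the unboundedness assumption, so $\mu>0$. ∎

### D. Proof of Corollaries 1–3

We check (8) with $E$ the squared distance. These are the standard computations, keeping the term $S=\langle p-\bar p,a-\bar a\rangle$. The prefix $\delta$ denotes the difference from the rest pair.

**Forward-backward.** Here $q=D(w)$, $w^+=p$ and $\bar p=\bar w$. Averagedness gives

$$\begin{aligned}\|\delta p\|^2+2\tau S&=\|\delta q\|^2-\|\delta q-\delta p\|^2\\&\le\|\delta w\|^2-\tfrac{1-\alpha}\alpha\|\delta w-\delta q\|^2-\|\delta q-\delta p\|^2\\&\le\|\delta w\|^2-(1-\alpha)\|w-p\|^2.\end{aligned}$$

Thus $c=1-\alpha$ and $\mu=2\tau$.

**Douglas–Rachford.** Here $q=w$ and $w^+=(1-\frac\gamma2)w+\frac\gamma2R(2p-w)$, where $R=2D-\mathrm{Id}$ is non-expansive. Since $\|2\delta p-\delta w\|^2=\|\delta w\|^2-4\tau S$, expanding the convex combination gives

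$$\|\delta w^+\|^2+\tfrac{2-\gamma}\gamma\|w^+-w\|^2+2\gamma\tau S\le\|\delta w\|^2.$$

**Tseng's method.** Here $w^+=w-\tau(a+B(p))$. Since $\mathrm{Id}-\tau B$ is injective, rest pairs satisfy $\bar p=\bar w$ and $\bar a=-B(\bar p)$. We have

$$\|\delta w^+\|^2=\|\delta w\|^2+\|w^+-p\|^2-\|w-p\|^2-2\tau\langle a+B(p),\delta p\rangle.$$

The inner product is at least $S$, and $\|w^+-p\|\le\tau L\|w-p\|$. Thus (8) holds with $c=(1-\tau L)/(1+\tau L)$ and $\mu=2\tau$.

**Primal-dual.** Here $q=v-\tau C^\top\xi$ and $w^+=(p,\xi^+)$, with $\xi^+=\mathrm{Prox}_{\tau'h^*}(\xi+\tau'C(2p-v))$. For some $e\in\partial h^*(\xi^+)$, the inner product of Section IV-B satisfies

$$\langle w-w^+,\,w^+-(u,\xi')\rangle=\langle a+C^\top\xi^+,p-u\rangle+\langle e-Cp,\xi^+-\xi'\rangle \tag{17}$$

for all $(u,\xi')$. At a rest pair, $\bar w=(\bar p,\bar\xi)$, $\bar a=-C^\top\bar\xi$ and $C\bar p\in\partial h^*(\bar\xi)$. With $(u,\xi')=\bar w$, the right side is $S+\langle e-C\bar p,\xi^+-\bar\xi\rangle\ge S$. This gives $c=1$ and $\mu=2$.

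In each of these four schemes, a pair $(\bar p,\bar a)$ arises from a rest pair exactly when $-\bar a\in B(\bar p)$, with $B=C^\top\partial h\,C$ in the last case. Equilibria therefore correspond to solutions of (2), and Theorem 1 applies.

For the rate in Corollary 2, let $U=V_{x^*}-D_f(\cdot,x^*)$. By Appendix A, $0\le U\le V_{x^*}$. Lemma 1, averaged as in step 1 of Appendix B, and convexity of $f$ give

$$\langle a,p-x^*\rangle\ge f(p)-f(x^*)+\frac{U(x^{(n+1)})-U(x^{(n)})}J.$$

By convexity of $h^*$ and Fenchel's inequality, the right side of (17) with $u=x^*$ is then at least

$$f(p)+\langle Cp,\xi'\rangle-h^*(\xi')-\Phi(x^*)+\frac{U(x^{(n+1)})-U(x^{(n)})}J.$$

The left side is at most $\frac12\|w-(x^*,\xi')\|^2-\frac12\|w^+-(x^*,\xi')\|^2$. Summing over $n<N$, using convexity of $f$, and taking the supremum over $\xi'\in\operatorname{dom}h^*$ proves the rate.

**Ordered subsets.** Let $\theta=(p_{k+1}-p_k)_{k\le K}$, which vanishes at rest pairs, and put $q_{K+1}=p_1+p_K-w_K$. Summation by parts gives

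$$\sum_{k=1}^{K+1}\langle\delta p_k,\delta q_k-\delta p_k\rangle=-\langle\delta w,\theta\rangle-\tfrac12\|\theta\|^2-\tfrac12\|p_{K+1}-p_1\|^2.$$

The first $K$ terms on the left add up to $\tau S$. The last one is non-negative, since $D$ is firmly non-expansive. With $w^+=w+\gamma\theta$, we obtain (8) for $c=(1-\gamma)/\gamma$ and $\mu=2\gamma\tau$.

At a rest pair, all the $p_k$ equal one image $x$, and $-\sum_ka_k\in B(x)$. Conversely, any such $x$ and $a_k$ give the rest pair with $w_k=x+\tau\sum_{i\le k}a_i$. By (4), $\sum_k\partial f_k(x)$ is the subdifferential of the full likelihood. Theorem 1 again applies. ∎

### E. The Poisson–Gaussian likelihood

Let $\pi_k=e^{-(z-k)^2/(2\sigma^2)}$. The ratios $\varrho_k=\pi_{k+1}/\pi_k$ are positive and strictly decreasing. For $t>0$, let $Y$ have the law proportional to $\pi_kt^k/k!$. Differentiating the entire series in (11) gives

$$\ell'(t)=\mathbb E\,\varrho_Y>0,\qquad t\ell''(t)=\operatorname{Cov}(\varrho_Y,Y)<0,\qquad t\big(t\ell'(t)\big)'=\operatorname{Var}Y\ge0.$$

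At zero, $\ell'(0)=\varrho_0>0$ and $\ell''(0)=\varrho_0(\varrho_1-\varrho_0)<0$. ∎

### F. Proof of Proposition 1

1) Take $A=\mathrm{Id}$ and $y=(1,1)$, and identify $\mathbb R^2$ with $\mathbb C$. Let $D(x)=y+\frac{1+\mathrm i}2(x-y)$. The map $2D-\mathrm{Id}$ is a rotation, so $D$ is firmly non-expansive. The point $y$ solves (2).

Put $x^{(n)}=y+\frac12e^{\mathrm in\pi/6}$ and $\Delta_n=x^{(n+1)}-x^{(n)}$. Then

$$\big\langle D(x^{(n)})-x^{(n+1)},\Delta_n\big\rangle=\tfrac18\Big[\sin\tfrac\pi6-3\big(1-\cos\tfrac\pi6\big)\Big]>0.$$

For small $\tau$, the twelve vectors

$$v_n=\big(D(x^{(n)})-x^{(n+1)}\big)/\tau-\nabla f(x^{(n+1)})$$

therefore satisfy $\langle v_n,\Delta_n\rangle>0$. With a partition of unity, choose a continuous field $H$ of positive semidefinite matrices such that $H(x^{(n)})=v_nv_n^\top/\langle v_n,\Delta_n\rangle$.

The function $\tilde F(x,u)=f(x)+\frac12\langle x-u,H(u)(x-u)\rangle$ is a tangent majorant, convex in $x$. The identity $H(x^{(n)})\Delta_n=v_n$ is the optimality condition for

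$$x^{(n+1)}=\mathrm{Prox}_{\tau\tilde F(\cdot,x^{(n)})}\big(D(x^{(n)})\big).$$

This orbit has period 12.

2) Take $A=(1\ \ 1)$, $x^*=\tau(\frac14,1)$ and $y=Ax^*=5\tau/4$. Let $e=(2,-1)$, and let $g$ be half the squared distance to the line $x^*+\mathbb Re$. Since $Ae\ne0$, the point $x^*$ is the unique minimizer of $f+\lambda g$. It is also fixed by the iteration.

By (12), the Jacobian of $v\mapsto M(v,v)$ at $x^*$ is $\mathrm{Id}-P\mathbf 1^\top$, where

$$P_j=\frac1y\Big(\frac1\tau+\frac1{x_j^*}\Big)^{-1},\qquad\text{so that}\qquad P=\Big(\frac4{25},\frac25\Big).$$

For $\tau\lambda=1$, the Jacobian of $D$ is $ee^\top/5$. The Jacobian of the iteration then has rank one, with eigenvalue

$$1-\tfrac15\langle e,P\rangle\langle\mathbf 1,e\rangle=\tfrac{127}{125}>1.$$

By continuity, an eigenvalue larger than one persists for $\tau\lambda$ slightly below one. ∎
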